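\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,fullpage}
\newcommand{\KA}{\textit{KA}\,}
\newcommand{\KM}{\textit{KM}\,}
\newcommand{\zp}{{\mathbf{0}'}}
\let\ge=\geqslant
\let\le=\leqslant
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Limit complexities and typical conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vereshchagin~\cite{ver} proved that $\limsup_n C(x|n)=C^\zp(x)+O(1)$. Bienvenu, Muchnik, Shen and Vereshchagin~\cite{bmsv} extended this formula to prefix and a priori complexity, and Downey, Liu, Ng and Turetsky~\cite{dlnt} extended it to some restricted sets of conditions. These results provide infinitely many conditions $n$ that help to describe $x$ no more than the oracle $\zp$ does. We replace ``infinitely many'' by ``most'' and find the price of this replacement.

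Let $n$ be distributed according to the a priori probability restricted to $n>N$. For all $x$, $N$ and $d$, the prefix complexity $K(x|n)$ exceeds $K^\zp(x)-d$ except with probability $O(2^{-d+K(d)})$. The same is true for plain complexity if the a priori probability is taken conditional to $k=C^\zp(x)$. Without this condition, a similar bound holds with an additional error term $\log\log k$. For a priori complexity it holds with an additional term $K(|x|)$.

We prove lower bounds for all sequences of distributions that escape to infinity and do not depend on $x$. The term $\log\log k$ is optimal up to an additive constant. For the tail bound in the prefix case and for the error term in the a priori case, we determine exactly which computable bounds are possible. We also show that whenever the prefix formula holds along a set of conditions, our stronger form holds for some sequence of distributions on that set.

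Finally, we answer the question of~\cite{bmsv} about monotone complexity: $\limsup_n\KM(x|n)$ equals the a priori complexity $\KA^\zp(x)$ up to $O(1)$, so its difference from $\KM^\zp(x)$ is unbounded.
\end{abstract}

%=========================================
\section{Plain complexity}\label{sec:plain}
%=========================================

We write $C$ and $K$ for plain and prefix complexity, and $m$ for the discrete a priori probability, so $-\log m(x|y)=K(x|y)+O(1)$. Logarithms are binary, $|x|$ is the length of $x$, and finite objects are identified with strings. See~\cite{suv} for the standard facts used below.

Let $\mathbf{0}_n$ be the part of the halting set $\zp$ enumerated in $n$ steps. The \emph{$n$th simulation} of an algorithm with oracle $\zp$ is its run for $n$ steps with oracle $\mathbf{0}_n$. It is computable from $n$ and the input. Every finite part of the true run is reproduced by the $n$th simulation for all sufficiently large $n$.

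Our starting point is the formula
\begin{equation}\label{eq:ver}
 \limsup_{n\to\infty}\,C(x|n)=C^\zp(x)+O(1)
\end{equation}
of Vereshchagin~\cite{ver}; see~\cite[Theorem~1]{bmsv} for a short proof. The inequality $\le$ follows by simulation and applies to all large $n$. The inequality $\ge$ applies only to infinitely many $n$. Some exceptions are unavoidable, since $n$ may encode $x$. We show that the exceptions are rare.

Ordinary density cannot express this, nor can any other computable way of averaging (see the remark at the end of Section~\ref{sec:lower}). We use the tails of the a priori probability instead. For $B\subset\mathbb N$, an integer $N\ge0$ and a string $y$, let
$$
 P_N^y(B)=\frac{\sum_{n>N,\ n\in B}m(n|y)}{\sum_{n>N}m(n|y)}.
$$
We omit $y$ when it is empty. Let $\ell(k)=\lceil\log\log(k+4)\rceil$.

\begin{theorem}\label{plain}
There is a constant $c$ such that for every string $x$ and all integers $N\ge0$ and $d\ge1$ the following holds, where $k=C^\zp(x)$\textup{:}
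\begin{enumerate}
\item[\textup{(a)}] $P_N^k\{n\mid C(x|n)\le k-d\}\le c\,2^{-d+K(d)}$\textup{;}
\item[\textup{(b)}] $P_N\{n\mid C(x|n)\le k-\ell(k)-d\}\le c\,d^2\,2^{-d}$.
\end{enumerate}
\end{theorem}

To get the difficult half of~\eqref{eq:ver} from (a), fix any $d$ for which the bound is less than $1$. In (b) the same distributions serve all strings. Theorem~\ref{lower-plain} will show that the term $\ell(k)$ is then necessary, whatever distributions we choose.

To prepare for the proof, we lay out the a priori probability on the real line. Dividing $m$ by $2$ does not change $P_N^y$, so we assume that
$$
 \Omega=\Omega^y=\sum_n m(n|y)<1 .
$$
The real $\Omega^y$ is $\zp$-computable uniformly in $y$. Since $m$ is lower semicomputable, we can compute from $y$ rational numbers $\delta_s\ge0$ and natural numbers $n_s\le s$, for $s=1,2,\ldots$, such that $m(n|y)=\sum_{s:\,n_s=n}\delta_s$. Let $\Omega_s=\delta_1+\ldots+\delta_s$, with $\Omega_0=0$. Then
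\begin{equation}\label{eq:tails}
 0<\sum_{n>N}m(n|y)\le\Omega-\Omega_N\le O(1)\sum_{n>N}m(n|y)
\end{equation}
uniformly in $y$ and $N$. The middle inequality holds because $n_s>N$ implies $s>N$. The last one holds because $s\mapsto\delta_s$ is a semimeasure computable from $y$, so $\delta_s=O(m(s|y))$.

For $B\subset\mathbb N$, let $\widehat B\subset(0,1)$ be the union of the intervals $(\Omega_{s-1},\Omega_s)$ with $n_s\in B$. Let $\lambda$ be Lebesgue measure. The \emph{maximal function} of a measurable set $E\subset\mathbb R$ is
$$
 M_E(t)=\sup_{J\ni t}\frac{\lambda(E\cap J)}{\lambda(J)},
$$
where $J$ ranges over open intervals with rational endpoints. The numerator of $P_N^y(B)$ is at most $\lambda(\widehat B\cap(\Omega_N,\Omega))$. Take $J=(\Omega_N,q)$ with rational $q$ decreasing to $\Omega$. By~\eqref{eq:tails},
\begin{equation}\label{eq:transfer}
 P_N^y(B)\le O(1)\,M_{\widehat B}(\Omega^y)
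\end{equation}
uniformly in $B$, $N$ and $y$.

A function $T\colon\mathbb R\to[0,\infty]$ is \emph{lower semicomputable} if the sets $\{T>q\}$ are effectively open uniformly in rational $q$. If $B$ is enumerable, then $\widehat B$ is effectively open and $M_{\widehat B}$ is lower semicomputable, uniformly in $y$ and in the enumeration of $B$.

We need two known facts, and include their proofs. The first is the Hardy--Littlewood inequality in the weighted form of Fefferman and Stein~\cite{fs}.

\begin{lemma}\label{maximal}
For measurable sets $E,G\subset\mathbb R$ and $\delta>0$,
$$
 \lambda(G\cap\{M_E>\delta\})\le\frac2\delta\int_E M_G .
$$
In particular, $\lambda\{M_E>\delta\}\le2\lambda(E)/\delta$.
\end{lemma}

\begin{proof}
The set $\{M_E>\delta\}$ is the union of the rational intervals $J$ with $\lambda(E\cap J)>\delta\lambda(J)$. It suffices to bound the measure of $G$ inside any finite union of these intervals. After deleting redundant intervals, we may assume that no point is covered more than twice. For each remaining $J$,
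$$
 \lambda(G\cap J)\le\frac{\lambda(E\cap J)}{\delta}\cdot
 \frac{\lambda(G\cap J)}{\lambda(J)}\le\frac1\delta\int_{E\cap J}M_G .
$$
Summing over $J$ gives the first claim. For the second, let $G=\mathbb R$.
\end{proof}

The second fact is the Martin-L\"of randomness of $\Omega$, which goes back to Chaitin (see~\cite{suv}). We need it uniformly in $y$.

\begin{lemma}\label{random}
Let $T_y\colon\mathbb R\to[0,\infty]$ be lower semicomputable uniformly in $y$, with $\int T_y=O(1)$. Then $T_y(\Omega^y)=O(1)$.
\end{lemma}

\begin{proof}
We may assume that $\int T_y\le1$. For $r\ge1$, the effectively open set $U^r=\{T_y>4^r\}$ has measure at most $4^{-r}$. Let $U_s^r$ be the union of its intervals enumerated in $s$ steps, and let $\beta_s^r=\lambda(U_s^r\cap(0,\Omega_s))$. These rational numbers are computable and nondecreasing in $s$. Their limit is $\beta^r=\lambda(U^r\cap(0,\Omega))\le4^{-r}$. Hence
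$$
 s\mapsto\sum_{r\ge1}2^r(\beta_s^r-\beta_{s-1}^r)
$$
is a semimeasure, lower semicomputable uniformly in $y$. It is bounded by $c\,m(s|y)$ for some $c$ independent of $y$. Summing over $s>N$ and using~\eqref{eq:tails}, we get
$$
 2^r(\beta^r-\beta_N^r)\le c\,(\Omega-\Omega_N).
$$
If $\Omega\in U^r$, then $(\Omega_N,\Omega)\subset U^r$ for large $N$, so $\beta^r-\beta^r_N\ge\Omega-\Omega_N>0$. This is possible only if $2^r\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{plain}]
(a) Consider an arbitrary $k\in\mathbb N$ and take $y=k$. For every string $x$ and $d\ge1$, let $E_{x,d}=\widehat B$ for $B=\{n\mid C(x|n)\le k-d\}$. For fixed $d$, each point belongs to fewer than $2^{k-d+1}$ of these sets, so $\sum_x\lambda(E_{x,d})\le2^{k-d+1}$. For $j\ge1$ let
$$
 V_j(t)=\{x\mid 2^d\,m(d)\,M_{E_{x,d}}(t)>4^j\text{ for some }d\}.
$$
By Lemma~\ref{maximal},
$$
 \int\#V_j(t)\,dt\le\sum_d 2\cdot2^d\,m(d)\,4^{-j}\cdot2^{k-d+1}\le2^{k+2}\,4^{-j}.
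$$
So the functions $T_k(t)=\sum_{j\ge1}2^{j-k}\,\#V_j(t)$ have integrals at most $4$. They are lower semicomputable uniformly in $k$. Lemma~\ref{random} gives an integer constant $c_0$ such that $\#V_j(\Omega^k)\le2^{k-j+c_0}$ for all $k$ and $j$.

The set $V_j(\Omega^k)$ is $\zp$-enumerable uniformly in $k$ and $j$. We describe an element of this set by a self-delimiting code of $j$, followed by its position in the enumeration written with exactly $k-j+c_0$ bits. This description also determines $k$. Therefore
$$
 x\in V_j(\Omega^k)\quad\Rightarrow\quad C^\zp(x)\le k-j+2\log j+O(1).
$$
Fix $j$, independent of $k$, for which the right-hand side is less than $k$. A string $x$ with $C^\zp(x)=k$ then lies outside $V_j(\Omega^k)$. This means that $M_{E_{x,d}}(\Omega^k)\le4^j2^{-d}/m(d)$ for all $d$. It remains to apply~\eqref{eq:transfer}.

(b) Now $y$ is empty, and one point $\Omega$ has to serve all complexity levels. A bound on the integral at each level would cost a term of order $\log k$. To do better we prove exponential integrability, as in the vector-valued maximal inequality of~\cite{fs}.

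For $i,j\ge0$, let $F_{x,i}=\widehat B$ for $B=\{n\mid C(x|n)\le i\}$, and let
$$
 W_{i,j}(t)=\{x\mid M_{F_{x,i}}(t)>2^{-j}\},\qquad
 A_{i,j}(t)=2^{-i-j-1}\,\#W_{i,j}(t).
$$
For fixed $i$, each point belongs to fewer than $2^{i+1}$ sets $F_{x,i}$. Let $G\subset(0,1)$ have measure $\gamma>0$. Using both claims of Lemma~\ref{maximal} and the bound $M_G\le1$, we obtain
$$
 \int_G A_{i,j}\le2^{-i}\sum_x\int_{F_{x,i}}M_G
 \le2\int_0^1M_G
 \le2\int_0^1\min\Bigl(1,\frac{2\gamma}{u}\Bigr)du
 \le4\gamma\Bigl(1+\ln\frac1\gamma\Bigr).
$$
For $G=\{t\in(0,1)\mid A_{i,j}(t)>v\}$ the left-hand side is at least $v\gamma$. So this set has measure at most $\exp(1-v/4)$, and
$$
 \int_0^1\exp(A_{i,j}/8)\le1+\frac18\int_0^\infty\exp(v/8)\exp(1-v/4)\,dv<4 .
$$
Apply Lemma~\ref{random} to the function that equals $\sum_{i,j}(i+j+4)^{-3}\exp(A_{i,j}/8)$ on $(0,1)$ and vanishes elsewhere. We get $A_{i,j}(\Omega)=O(\log(i+j+4))$. Thus, for some integer constant $c_1$,
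$$
 \#W_{i,j}(\Omega)\le2^{r+\ell(r)+c_1},\qquad\text{where }r=i+j.
$$

The set $W_{i,j}(\Omega)$ is $\zp$-enumerable uniformly in $i$ and $j$. Describe its element by a self-delimiting code of $j$, followed by its position written with exactly $r+\ell(r)+c_1$ bits. This length is strictly increasing in $r$, so the description determines $r$ and hence $i$. For some integer constant $c_2\ge0$ we conclude that
\begin{equation}\label{eq:code}
 x\in W_{i,j}(\Omega)\quad\Rightarrow\quad C^\zp(x)\le r+\ell(r)+2\log(j+1)+c_2 .
\end{equation}
Given $x$ and $d$, let $k=C^\zp(x)$ and
$$
 i=k-\ell(k)-d,\qquad j=\lfloor d-2\log(d+1)\rfloor-c_2-1.
$$
If $i<0$, the event in (b) is empty. If $j<0$, then $d=O(1)$ and the claim is trivial. Otherwise $j\le d$ and $r\le k$, so the right-hand side of~\eqref{eq:code} is at most $k-1$. Hence $x\notin W_{i,j}(\Omega)$, and~\eqref{eq:transfer} bounds the probability in (b) by $O(2^{-j})=O(d^22^{-d})$.
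\end{proof}

\textbf{Remark}. As in~\cite{bmsv}, the proof covers the strings of interest by a small $\zp$-enumerable set. There the cover contains the strings that are simple for all large conditions. Here it contains every string that is simple for a noticeable fraction of the conditions in even one tail. The idea of looking at densities near $\Omega$ was suggested by the work of Barmpalias and Lewis-Pye~\cite{blp}, who compare convergence rates of lower semicomputable reals with that of $\Omega$.

%=========================================
\section{Prefix complexity}\label{sec:prefix}
%=========================================

The prefix version of~\eqref{eq:ver}, $\limsup_nK(x|n)=K^\zp(x)+O(1)$, is Theorem~3 of~\cite{bmsv}. In this case we need neither a condition in the distribution nor an additional error term.

\begin{theorem}\label{prefix}
There is a constant $c$ such that for every string $x$ and all integers $N,d\ge0$,
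$$
 P_N\{n\mid K(x|n)\le K^\zp(x)-d\}\le c\,2^{-d+K(d)}.
$$
\end{theorem}

Since $K(x|n)\le K^\zp(x)+O(1)$ for all large $n$, it follows that, uniformly in $x$,
$$
 \limsup_{N\to\infty}\,P_N\bigl\{n\bigm| |K(x|n)-K^\zp(x)|\ge d\bigr\}=O(2^{-d+K(d)}).
$$

\begin{proof}
Take $y$ empty. For $k\ge0$ let $E_{x,k}=\widehat B$ for $B=\{n\mid K(x|n)\le k\}$. For each $n$, Kraft's inequality gives $\sum_x\sum_{k\ge K(x|n)}2^{-k}\le2$. Hence $\sum_{x,k}2^{-k}\lambda(E_{x,k})\le2$. Define
$$
 \Phi(x,t)=\sum_{k,j\ge0}2^{-k-j}\,\bigl[\,2^j\,m(j)\,M_{E_{x,k}}(t)>1\,\bigr],
$$
where the bracket is $1$ if the condition holds and $0$ otherwise. This function is lower semicomputable, and by Lemma~\ref{maximal}
$$
 \int\sum_x\Phi(x,t)\,dt\le\sum_{x,k,j}2^{-k-j}\cdot2\cdot2^j\,m(j)\,\lambda(E_{x,k})\le4 .
$$
By Lemma~\ref{random}, the sum $\sum_x\Phi(x,\Omega)$ is finite. The function $x\mapsto\Phi(x,\Omega)$ is $\zp$-lower semicomputable. So there is an integer $c_0\ge0$ such that
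$$
 \Phi(x,\Omega)<2^{c_0-K^\zp(x)}\quad\text{for all }x.
$$
We may assume that $c_0\le d\le K^\zp(x)$, as the other cases are trivial. Let $k=K^\zp(x)-d$ and $j=d-c_0$. The corresponding term of $\Phi(x,\Omega)$ has coefficient $2^{c_0-K^\zp(x)}$, so its bracket is $0$. Thus
$$
 M_{E_{x,k}}(\Omega)\le2^{-j}/m(j)=O(2^{-d+K(d)}),
$$
and~\eqref{eq:transfer} finishes the proof.
\end{proof}

\textbf{Remark}. The closest earlier technique is due to Bauwens~\cite[Lemma~8]{bauwens}. He covers, by a $\zp$-effectively open set of finite measure, the points where some tail of a series of functions exceeds the corresponding tail of $\sum m(n)$. He uses this to bound the $\liminf$ of randomness deficiencies. Applied to suitable functions, his lemma could replace Lemmas~\ref{maximal} and~\ref{random} in the last proof. The maximal function provides in addition the exponential estimate needed for Theorem~\ref{plain}(b).

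\medskip

Downey, Liu, Ng and Turetsky~\cite[Theorem~1.4]{dlnt} proved, by a priority construction, that the condition $n$ in the prefix formula can be replaced by its shortest description. Equivalently,
$$
 \limsup_{n\to\infty}\,\bigl(K(x,n)-K(n)\bigr)=K^\zp(x)+O(1).
$$
Here $\le$ follows from $K(x,n)\le K(n)+K(x|n)+O(1)$. The difficult direction also holds for most $n$.

\begin{theorem}\label{pairs}
Uniformly in $x$ and in integers $N,d\ge0$,
$$
 P_N\{n\mid K(x,n)-K(n)\le K^\zp(x)-d\}=O(2^{-d+K(d)}).
$$
\end{theorem}

\begin{proof}
Fix a computable pairing function with $\langle n,j\rangle\ge n$, and let $n'=\langle n,K(n)\rangle$. The map $n\mapsto n'$ is injective, and $n>N$ implies $n'>N$. We have $K(n')=K(n)+O(1)$, so $m(n)=O(m(n'))$. By symmetry of information, $K(x|n')=K(x,n)-K(n)+O(1)$. So the probability in question is at most a constant times
$$
 P_N\{u\mid K(x|u)\le K^\zp(x)-d+O(1)\},
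$$
and Theorem~\ref{prefix} applies.
\end{proof}

%=========================================
\section{Conditions from a given set}\label{sec:sets}
%=========================================

A set $S\subset\mathbb N$ is \emph{semi-low} if $\zp$ can decide, given an index of an enumerable set, whether that set meets $S$. By~\cite[Proposition~4.2]{dlnt}, the prefix formula remains true when $n$ ranges over an infinite semi-low set. We show that every result of this form can be strengthened in the manner of Theorem~\ref{prefix}, although the distributions are no longer explicit.

An \emph{averaging on $S$} is a sequence $Q=(Q_N)$ of probability distributions on $S$ such that $Q_N(F)\to0$ for every finite set $F$. No computability is required. If $S$ is not mentioned, then $S=\mathbb N$; the sequence $(P_N)$ is an example. We write $\overline Q(B)=\limsup_NQ_N(B)$. The function $\overline Q$ is finitely subadditive, and it equals $1$ on every set that contains all but finitely many elements of $S$.

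\begin{theorem}\label{sets}
For every infinite set $S\subset\mathbb N$ the following are equivalent, with constants that may depend on $S$\textup{:}
\begin{enumerate}
\item[\textup{(a)}] $\limsup_{n\in S}K(x|n)=K^\zp(x)+O(1)$\textup{;}
\item[\textup{(b)}] there is an averaging $Q$ on $S$ such that, uniformly in $x$ and $d$,
$$
 \overline Q\{n\mid K(x|n)\le K^\zp(x)-d\}=O(2^{-d+K(d)}).
$$
\end{enumerate}
In particular, \textup{(b)} holds for every infinite semi-low set.
\end{theorem}

\begin{proof}
Assume (b), and fix $d$ for which the bound is less than $1$. For every $x$, infinitely many $n\in S$ then satisfy $K(x|n)>K^\zp(x)-d$. The upper bound in (a) holds for any infinite $S$. This proves (a).

For the converse we apply (a) to distributions on strings. The argument follows Levin's proof of the conservation of information under random transformations~\cite{levin}. Let $w$ range over rational-valued probability distributions on strings with finite support. These are finite objects. Define
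$$
 H(x,n)=\sum_{0\le d\le K^\zp(x)-K(x|n)}2^d\,m(d),
$$
where an empty sum is $0$. We claim that there is a constant $c$ such that for every $w$,
\begin{equation}\label{eq:game}
 \sum_xw(x)H(x,n)\le c\quad\text{for infinitely many }n\in S.
\end{equation}

The function $x\mapsto\sum_wm^\zp(w)w(x)$ is a $\zp$-lower semicomputable semimeasure, so it is bounded by $c_02^{-K^\zp(x)}$ for some integer $c_0$. Given $x$ and $k$, an algorithm with oracle $\zp$ can approximate the function
$$
 w\mapsto2^k\,m^\zp(w)\,w(x)/c_0
$$
from below by nonnegative rational increments. Take its $n$th simulation, and stop it earlier if the total weight is about to exceed $1$. This gives a computable semimeasure $q(w|x,k,n)$. If $k=K^\zp(x)$, the total weight in the true run never exceeds $1$. So for fixed $x$ and $w$, for this $k$, and for all large $n$,
$$
 q(w|x,k,n)\ge2^k\,m^\zp(w)\,w(x)/(2c_0).
$$
Now let
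$$
 p(w|n)=\sum_x\ \sum_{d\ge0}\ \sum_{i\ge K(x|n)}2^{-i}\,m(d)\,q(w|x,i+d,n).
$$
This function is lower semicomputable and $\sum_wp(w|n)\le2$. Hence $p(w|n)=O(m(w|n))$. Fix $w$, and keep only the terms where $w(x)>0$ and $i=K^\zp(x)-d$. Only finitely many $x$ are involved, so for all large $n$,
$$
 p(w|n)\ge\frac{m^\zp(w)}{2c_0}\sum_xw(x)H(x,n).
$$
By (a), infinitely many $n\in S$ satisfy $m(w|n)=O(m^\zp(w))$, with a constant independent of $w$. This proves~\eqref{eq:game}.

Fix $N$ and consider the following zero-sum game. One player chooses a string $x$ with $|x|\le N$. The other chooses $n\in S$ with $n>N$ and pays $H(x,n)$. For each $x$ the function $H(x,\cdot)$ takes finitely many values, so the payoff matrix is finite once equal columns are identified. By~\eqref{eq:game}, every rational mixed strategy of the first player has a reply that costs at most $c$. By continuity, the same holds for all mixed strategies. The minimax theorem gives a distribution $Q_N$ on $\{n\in S\mid n>N\}$ such that
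$$
 \sum_nQ_N(n)H(x,n)\le c\quad\text{whenever }|x|\le N.
$$
Finally, $K(x|n)\le K^\zp(x)-d$ implies $H(x,n)\ge2^dm(d)$. Markov's inequality now gives (b).
\end{proof}

%=========================================
\section{Monotone and a priori complexity}\label{sec:monotone}
%=========================================

A \emph{semimeasure on the tree} is a nonnegative function $a$ on strings with $a(\Lambda)\le1$ and $a(x)\ge a(x0)+a(x1)$, where $\Lambda$ is the empty string. The a priori complexity $\KA$ is minus the logarithm of a maximal lower semicomputable semimeasure on the tree.

A \emph{monotone decompressor} is an enumerable relation ``$p$ describes $x$ given $n$'' such that, for each $n$, comparable descriptions describe comparable strings. (Two strings are comparable if one is a prefix of the other.) For an optimal decompressor, the monotone complexity $\KM(x|n)$ is the least length of a description of an extension of $x$ given $n$. Recall that $\KA(x|n)\le\KM(x|n)+O(1)$.

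Theorem~5 of~\cite{bmsv} states that $\limsup_n\KA(x|n)=\KA^\zp(x)+O(1)$. It is followed by the question whether monotone complexity behaves in the same way. The answer is negative.

\begin{theorem}\label{monotone}
For all strings $x$,
$$
 \limsup_{n\to\infty}\,\KM(x|n)=\KA^\zp(x)+O(1).
$$
Consequently, $\KM^\zp(x)-\limsup_n\KM(x|n)$ is not bounded from above.
\end{theorem}

\begin{proof}
The inequality $\ge$ follows from the two facts just quoted.

For the other direction, let $a=2^{-\KA^\zp}$. It is the limit of a $\zp$-computable nondecreasing sequence $a_0,a_1,\ldots$ of rational-valued semimeasures on the tree with finite support. (Take finite lower approximations to $a$ and, going from the leaves to the root, raise each value to the sum of the values at its sons if necessary.) Consider the $n$th simulation of the algorithm that prints this sequence. Keep the longest initial part of its output that is a nondecreasing sequence of such semimeasures. Let $b_n$ be its last member, or zero if there is none. Then $b_n$ is a finite object computable from $n$. For every $s$ we have $b_n\ge a_s$ for all large $n$. So for every $x$ we have $b_n(x)\ge a(x)/2$ for all large $n$.

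Since $b_n$ is known completely once $n$ is given, we can use the usual interval coding for computable measures (see~\cite{suv}). Assign to each $x$ a half-open interval $J_n(x)\subset[0,1)$ of length $b_n(x)$, placing $J_n(x0)$ and $J_n(x1)$ side by side at the left end of $J_n(x)$. Let $p$ describe $x$ given $n$ if
$$
 [0.p,\ 0.p+2^{-|p|})\subset J_n(x).
$$
Incomparable strings $x$ get disjoint intervals, so this is a monotone decompressor. An interval of length $b>0$ contains a dyadic interval of length at least $b/4$. Therefore, for all large $n$,
$$
 \KM(x|n)\le-\log b_n(x)+O(1)\le\KA^\zp(x)+O(1).
$$

G\'acs~\cite{gacs} proved that $\KM(x)-\KA(x)$ is unbounded on binary strings; see also Day~\cite{day}. This theorem relativizes to any oracle, which gives the last claim.
\end{proof}

For typical conditions we get the same value with a logarithmic error.

\begin{theorem}\label{tree}
Uniformly in $x$ and in integers $N,d\ge0$,
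$$
 P_N\{n\mid\KA(x|n)\le\KA^\zp(x)-K(|x|)-d\}=O(2^{-d+K(d)}).
$$
The same holds with $\KM(x|n)$ in place of $\KA(x|n)$.
\end{theorem}

\begin{proof}
The function $m(|x|)\,2^{-\KA(x|n)}$ is lower semicomputable, and its sum over all $x$ is at most $1$. Hence $K(x|n)\le\KA(x|n)+K(|x|)+O(1)$. Also $\KA^\zp(x)\le K^\zp(x)+O(1)$. So in both versions the event implies $K(x|n)\le K^\zp(x)-d+O(1)$, and Theorem~\ref{prefix} applies.
\end{proof}

%=========================================
\section{Improvements that are not possible}\label{sec:lower}
%=========================================

The $\limsup$ formulas for $K$, $C$ and $\KA$ look identical, but our bounds for $P_N$ have three different error terms. We now show that this difference persists for every averaging.

Each proof uses a $\zp$-algorithm that makes finitely many moves and then waits forever. For large $n$, its $n$th simulation makes the same moves, possibly followed by some false ones. The condition $n$ does not tell us where the true moves end, but the simulated moves still help to compress some strings.

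We begin with the term $\log\log k$ in Theorem~\ref{plain}(b).

\begin{theorem}\label{lower-plain}
For every averaging $Q$ and every $\varepsilon>0$ there is a constant $c$ such that infinitely many strings $x$ satisfy
$$
 \overline Q\{n\mid C(x|n)\le k-\log\log k+c\}\ge1-\varepsilon,
 \qquad\text{where }k=C^\zp(x).
$$
\end{theorem}

\begin{proof}
Fix an integer $b\ge\max(2,1/\varepsilon)$. Constants in this proof may depend on $b$. For an integer $e\ge1$ let $L=2^e$, and consider the tree of words of length at most $L$ over $\{0,\ldots,b-1\}$. For a leaf $v$, let $l(v)$ be the integer with base-$b$ notation $1v$. Then $b^L\le l(v)<2b^L$, and $l(v)$ determines $v$ and $e$.

Split the binary strings of length $e+l(v)$ into $L$ blocks $X(v,0),\ldots,X(v,L-1)$ according to the number written in their first $e$ bits. Call a block \emph{compressible} if $C^\zp(x)<|x|$ for all its elements $x$. This property is $\zp$-enumerable. For every $v$ some block is not compressible, since there are incompressible strings of every length.

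Consider the following $\zp$-algorithm with input $e$. It starts at the root. At a vertex of depth $i<L$, it waits until it finds a son $u'$ such that $X(v,i)$ is compressible for all leaves $v$ extending $u'$. It then moves to $u'$. The algorithm cannot reach a leaf $v$, because then all $L$ blocks of $v$ would be compressible. So it stays forever at some vertex $u$ of depth $i<L$. Therefore each of the sons $u_1,\ldots,u_b$ of $u$ has a witness: a leaf $v_j$ extending $u_j$ and a string $x_j\in X(v_j,i)$ such that $k_j=C^\zp(x_j)\ge|x_j|$. Note that
$$
 k_j=e+l(v_j)+O(1),\qquad\log\log k_j=e+O(1).
$$

Let $\pi(e,n)$ be the vertex reached by the $n$th simulation, padded with zeros to a leaf. For all large $n$ it extends $u$, and so it extends exactly one $u_j$. For every other $j$, the longest common prefix of $\pi(e,n)$ and $v_j$ has length exactly $i$.

For such $j$, the last $l(v_j)$ bits of $x_j$ describe $x_j$ given $n$. Indeed, their number determines $v_j$ and $e$. We then compute $\pi(e,n)$ and find $i$, which supplies the first $e$ bits of $x_j$. So for every large $n$ the inequality
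\begin{equation}\label{eq:gain}
 C(x_j|n)\le l(v_j)+O(1)\le k_j-\log\log k_j+c
\end{equation}
holds for all but at most one $j$, where $c$ depends only on $b$.

Let $D_j$ be the set of $n$ for which~\eqref{eq:gain} fails. Then $\sum_jQ_N(D_j)\le1+o(1)$, so $\liminf_NQ_N(D_j)\le1/b$ for some $j$. This $x_j$ is as required. Since $e$ is arbitrary, we get infinitely many strings.
\end{proof}

With $b=2$, this proof gives pairs of strings for which no large condition comes close to the $\limsup$ in~\eqref{eq:ver} for both strings at once. By Theorem~\ref{prefix}, this cannot happen for prefix complexity.

Next we consider the tail bound in Theorem~\ref{prefix}.

\begin{theorem}\label{lower-prefix}
Let $g$ be a computable function on $\mathbb N$ with positive rational values. An averaging $Q$ such that, uniformly in $x$ and $d$,
$$
 \overline Q\{n\mid K(x|n)\le K^\zp(x)-d\}=O\bigl(2^{-d}/g(d)\bigr)
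$$
exists if and only if $\sum_dg(d)<\infty$.
\end{theorem}

For example, for $d\ge2$ the bound $O(2^{-d}d\log^2d)$ is possible and the bound $O(2^{-d}d\log d)$ is not.

\begin{proof}
If the series converges, then $g(d)=O(2^{-K(d)})$, and $(P_N)$ works by Theorem~\ref{prefix}.

Assume that it diverges, and let $Q$ be any averaging. Fix a large integer $r$. For $s\ge1$, let $d(s)$ be the least $d$ such that $2^dg(d)>rs$. It exists because divergence makes $2^dg(d)$ unbounded. We have
$$
 \sum_{s\ge1}2^{-d(s)}=\frac12\sum_d2^{-d}\,\#\{s\mid d(s)\le d\}
 \ge\frac12\sum_d\Bigl(\frac{g(d)}r-2^{-d}\Bigr)=\infty .
$$
So we can compute from $r$ a number $L$ with $\sum_{s=1}^L2^{-d(s)-r}>1$.

Consider the following $\zp$-algorithm. It starts with the set of the first $L$ strings. When $s$ strings remain, it waits until it finds among them some $x$ with $K^\zp(x)\le d(s)+r$, and removes this $x$. By Kraft's inequality it cannot remove all the strings. So a set $W$ of some size $s\ge1$ remains forever, and $K^\zp(x)>d+r$ for all $x\in W$, where $d=d(s)$.

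Given $n$ and $r$, list the strings removed by the $n$th simulation in the order of removal, followed by the rest of the $L$ strings. For all large $n$, the last string $x$ of this list belongs to $W$. For large $r$ it satisfies
$$
 K(x|n)\le K(r)+O(1)\le r<K^\zp(x)-d.
$$
Thus the $s$ sets $\{n\mid K(x|n)\le K^\zp(x)-d\}$, for $x\in W$, cover all large $n$. On one of them $\overline Q$ is at least $1/s>r\,2^{-d}/g(d)$. Since $r$ is arbitrarily large, the required bound fails.
\end{proof}

In particular, the distributions cannot be replaced by one subsequence. If $n_0<n_1<\ldots$ satisfied $\liminf_iK(x|n_i)\ge K^\zp(x)-O(1)$ for all $x$, then the point masses at $n_i$ would contradict Theorem~\ref{lower-prefix} for $g\equiv1$.

It remains to consider the error term in Theorem~\ref{tree}. Let $h\colon\mathbb N\to\mathbb N$ be computable. If $\sum_l2^{-h(l)}<\infty$, then $K(l)\le h(l)+O(1)$, so $K(|x|)$ can be replaced by $h(|x|)$ in that theorem. No other computable $h$ works, even for another averaging. For example, $\lceil\log(|x|+1)\rceil$ is not enough.

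\begin{theorem}\label{lower-tree}
Let $h\colon\mathbb N\to\mathbb N$ be computable, with $\sum_l2^{-h(l)}=\infty$. For every averaging $Q$ and every $d$ there is a string $x$ such that
$$
 \overline Q\{n\mid\KM(x|n)\le\KA^\zp(x)-h(|x|)-d\}\ge1/2 .
$$
The same holds with $\KA(x|n)$ in place of $\KM(x|n)$.
\end{theorem}

\begin{proof}
Given an integer $r$, a $\zp$-algorithm walks in the binary tree, starting at the root. At each vertex it waits until it finds a son $z$ with $\KA^\zp(z)<h(|z|)+r$, and then moves to the other son. The abandoned sons are pairwise incomparable, so the sum of $2^{-\KA^\zp(z)}$ over them is at most $1$. Since $\sum_l2^{-h(l)-r}$ diverges, the walk stops at some vertex $u$. Both sons $x$ of $u$ then satisfy $\KA^\zp(x)\ge h(|x|)+r$.

From $r$ and $n$ we can compute an infinite sequence: the vertex reached by the $n$th simulation, followed by zeros. For all large $n$ this sequence extends one of the two sons $x$ of $u$. For that son,
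$$
 \KM(x|n)\le K(r)+O(1)\le\KA^\zp(x)-h(|x|)-\bigl(r-K(r)-O(1)\bigr).
$$
Choose $r$ so that the expression in parentheses is at least $d$. The two sons give two sets of conditions that cover all large $n$, so $\overline Q$ is at least $1/2$ on one of them. The claim for $\KA$ follows from $\KA(x|n)\le\KM(x|n)+O(1)$.
\end{proof}

\textbf{Remark}. The averaging in our positive results has to be noncomputable. Suppose that $Q_N(n)$ is computable uniformly in $N$ and $n$. Then we can effectively find $N_1<N_2<\ldots$ and consecutive finite intervals $F_1,F_2,\ldots$ of integers with $Q_{N_i}(F_i)>1-1/i$. Label these intervals computably by strings, using each string infinitely often. If $n$ lies in an interval labelled $x$, then $K(x|n)=O(1)$. So for some constant $c$ we have $\overline Q\{n\mid K(x|n)\le c\}=1$ for every $x$. The same is true for $C$, $\KA$ and $\KM$.

\end{document}
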